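\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tx}{\widetilde{x}}
\begin{document}

\title{\bfseries How Much Fragmentation Can Stubborn Agents Sustain in Noisy Hegselmann-Krause Dynamics?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Guo, Chen and Chen proved that $n$ Hegselmann-Krause agents with confidence bound $\epsilon$ gather near a single stubborn opinion under noise of strength $\delta<\epsilon/(2n+2)$. We study how far this can be extended, for noise with support $[-\delta,\delta]$ and $\delta\le\epsilon/2$. For one stubborn opinion, at distance at least $4\epsilon$ from one end of the opinion interval, we find the exact phase diagram. The largest strength that keeps every population together is $c_*\epsilon$, where $c_*=0.2541\ldots$ solves $c^3-4c+1=0$. For two stubborn opinions at distance $\Delta\ge7\epsilon$, we construct a chain of clusters between them that never breaks if $\delta\le\epsilon^2/(10\Delta)$. This order is optimal: if $\delta\ge256\epsilon^2/\Delta$, every such chain almost surely breaks, whatever the population. Consequently, for $\delta\le\epsilon/70$ and $2\le k\le1+1/(7\epsilon)$, the largest number of factions that $k$ stubborn opinions can sustain forever is of order $\min\{k\epsilon/\delta,1/\epsilon\}$.
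\end{abstract}

\section{Introduction}
A basic task of opinion dynamics is to explain why disagreement lasts. In the Hegselmann-Krause (HK) model \cite{HK}, each agent averages the opinions within a confidence bound $\epsilon$ of its own, and the group may freeze into several clusters. This explanation is fragile. Su, Chen and Hong \cite{SCH} showed that noise of any strength $0<\delta\le\epsilon/2$ almost surely merges the clusters, and that $\epsilon/2$ is the critical strength.

One may hope to restore fragmentation by adding stubborn agents, who never change their opinions. Without noise the resulting model converges \cite{CW}, and simulations show that its outcome can depend non-monotonically on the number of stubborn agents \cite{Heg}. Versions with Brownian noise are studied in \cite{KPM,GGSP}. For bounded noise, the closest work we know is that of Su, Guo, Chen and Chen \cite{SGCC}. Their Theorem 2.2(c) says that, with one stubborn opinion and $\delta<\epsilon/(2n+2)$, the $n$ other agents end up within $2\delta$ of each other and within $(n+1)\delta$ of that opinion. For two stubborn opinions they consider special initial states, leading to at most two clusters. This leaves two questions. Must the noise shrink with $n$ to keep the group together? And how much fragmentation can survive once there is a second stubborn opinion?

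In this paper we answer both for noise with support $[-\delta,\delta]$, $\delta\le\epsilon/2$. Suppose first that $b$ stubborn agents share one opinion, with room $4\epsilon$ on one side of it. Then the group is pinned to them, or wanders as one cluster, or splits infinitely often, and we find the exact boundaries between these phases. The $2\delta$-consensus of \cite{SGCC} holds precisely for $\delta\le\epsilon b/(n+b)$. Staying within one confidence bound is guaranteed for all $n$ and $b$ precisely for $\delta\le0.2541\ldots\epsilon$.

With two stubborn opinions at distance $\Delta\ge7\epsilon$, a chain of clusters, or \emph{bridge}, can hang between them. We construct one that withstands noise of order $\epsilon^2/\Delta$. Our main result is that no bridge does better by more than a constant factor, however many agents it has and however they are arranged. The difficulty is that a bridge under strain can move agents towards its weak point. We handle this by adding to the usual HK energy a nonlocal term which locates a weak point afresh at every step.

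Sec.~\ref{S2} introduces the model and treats one stubborn opinion; Sec.~\ref{S3} treats several; Sec.~\ref{S4} gives numerical examples, and Sec.~\ref{S5} concludes. The lemmas are proved in the Appendix.

\section{$\phi$-consensus with homogeneously stubborn agents}\label{S2}

\subsection{Noisy HK model with stubborn agents}
We use the model of \cite{SGCC}, allowing any number of stubborn opinions. The \emph{regular} agents $\V=\{1,\dots,n\}$ have state $x(t)\in[0,1]^n$. For $1\le j\le k$, there are also $b_j\ge1$ stubborn agents with constant opinion $B_j$, where $0\le B_1<\dots<B_k\le1$. Let $\mathcal N(i,x)$ be the set of all agents $j$, regular or stubborn, with $|x_j-x_i|\le\epsilon$. For $i\in\V$,
\begin{equation}\label{model}
\tx_i=\frac1{|\mathcal N(i,x)|}\sum_{j\in\mathcal N(i,x)}x_j,\qquad
x_i(t+1)=\Pi\big(\tx_i(t)+\xi_i(t+1)\big),
\end{equation}
where $\Pi$ is the projection onto $[0,1]$. The noises are i.i.d.\ with zero mean, positive variance and $|\xi_i(t)|\le\delta$. In particular $|x_i(t+1)-\tx_i(t)|\le\delta$. \emph{Throughout, $0<\delta\le\epsilon/2$.}

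The noise has \emph{full support} if its support is $[-\delta,\delta]$, as for uniform noise. By compactness, it then satisfies
\begin{equation}\label{peta}
p(\eta):=\inf_{|u|\le\delta}P\{|\xi_1(1)-u|<\eta\}>0\qquad\text{for all }\eta>0.
\end{equation}
In all proofs and lemmas we measure opinions and $\delta$ in units of $\epsilon$, so that $\epsilon=1$.

\subsection{$\phi$-consensus and factions}
\begin{defn}
Let $d_\V(t)=\max_{i,j\in\V}|x_i(t)-x_j(t)|$ and $d^B_\V(t)=\max_{i\in\V}|x_i(t)-B|$, with upper limits $d_\V$ and $d_\V^B$ as $t\to\infty$. As in \cite{SGCC}, the system reaches \emph{$\phi$-consensus in finite time} if $d_\V(t)\le\phi$ for all large $t$. For \emph{$\phi$-consensus with $B$}, use $d_\V^B(t)$ instead. The \emph{number of factions} $f(t)$ is the largest number of regular agents whose opinions at time $t$ are pairwise more than $\epsilon$ apart.
\end{defn}

\subsection{Exact noise thresholds}
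Let $k=1$, $B=B_1$, $b=b_1$ and $n\ge2$. Put $R=\max\{B,1-B\}$, $\theta=b/(n+b)$ and
\[
\mu=\min\Big\{\epsilon+(n-1)\delta,\ \frac{\epsilon+\delta}{1-\theta}\Big\},\qquad
\Phi=2\delta+\theta\,\frac{\epsilon+(n-1)(\mu+\delta)}{n}.
\]

\begin{thm}\label{one}
For every initial state the following hold a.s.\\
(a) If $\delta\le\theta\epsilon$, the system reaches $2\delta$-consensus, and $\delta/\theta$-consensus with $B$, in finite time.\\
(b) If $\delta>\theta\epsilon$ and $\Phi\le\epsilon$, it reaches $\Phi$-consensus in finite time.

Suppose in addition that the noise has full support and $R\ge4\epsilon$.\\
(c) In case (a), $d_\V^B=\delta/\theta$. In case (b), $d_\V=\Phi>2\delta$ and $d_\V^B=R$.\\
(d) If $\delta>\theta\epsilon$ and $\Phi>\epsilon$, then $d_\V\ge R$.
\end{thm}

\begin{cor}\label{univ}
Let $c_*=0.2541\ldots$ be the root of $c^3-4c+1$ in $(0,1/2)$. If $\delta\le c_*\epsilon$, then for all $n,b,B$ and $x(0)$ the system a.s.\ reaches $\epsilon$-consensus in finite time. If $\delta>c_*\epsilon$, the noise has full support and $R\ge4\epsilon$, then there are $n,b$ for which $d_\V\ge R$ a.s.\ from every initial state.
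\end{cor}

For $b=1$, the accuracy $(n+1)\delta$ of \cite{SGCC} is therefore exact, and its noise range can be doubled but not extended further. In case (d), the stubborn agents repeatedly split a group which, by \cite{SCH}, would stay together without them.

We need three lemmas. Call a set of states \emph{accessible} if there are $T$ and $p>0$ such that, from every initial state, it is visited within $T$ steps with probability at least $p$. By the Markov property, an accessible set is a.s.\ visited infinitely often. Proving accessibility by prescribing the noise is the method of \cite{SCH,SGCC,CSDH}.

For the rest of this section take $B$ as the origin and, by reflection, let $R$ be the right end of the opinion interval. Write $\lambda=1-\theta$, let $\bar x$ be the mean regular opinion, and call $i\in\V$ a \emph{listener} if $|x_i|\le1$. The \emph{spread} of a state is $\max_{i,j\in\V}|x_i-x_j|$. If the spread is at most $1$, then
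\begin{equation}\label{two}
\tx_i=\lambda\bar x\ \text{ for listeners},\qquad \tx_i=\bar x\ \text{ for all other }i\in\V.
\end{equation}
Set $H(u)=\big(1+(n-1)(u+\delta)\big)/n$, so that $\Phi=2\delta+\theta H(\mu)$.

\begin{lem}\label{gather}
The set $U_0=\{x:\max_i|x_i|\le\delta\}$ is accessible.
\end{lem}

\begin{lem}\label{inv}
Let $\Phi\le1$. Let $U_1$ be the set of states of spread at most $1$ which either have no listener or satisfy $|\bar x|\le H(\mu)$. Then $U_0\subset U_1$, and $x(t)\in U_1$ implies $x(t+1)\in U_1$ and $d_\V(t+1)\le\Phi$.
\end{lem}

A \emph{path} is a finite sequence of states $z(t)$ with $z(0)=(0,\dots,0)$ and $|z_i(t+1)-\widetilde z_i(t)|<\delta$ for all $i\in\V$, in which no two agents, regular or stubborn, are ever at distance exactly $1$. Its last state is called \emph{reachable}.

\begin{lem}\label{path}
With full support, every neighborhood of a reachable state is accessible.
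\end{lem}

\begin{proof}[Proof of Theorem \ref{one}]
(a) Consider the states with spread at most $2\delta$ and $\max_i|x_i|\le\delta/\theta$. They include $U_0$, and in them all regular agents are listeners. By \eqref{two} and $\lambda\delta/\theta+\delta=\delta/\theta$, they form an invariant set. Apply Lemma \ref{gather}.

(b) This follows from Lemmas \ref{gather} and \ref{inv}.

(c), (d) By Lemma \ref{path}, it suffices to construct paths. If all regular agents are at $u\in[0,1)$, a path can move them together to any $u'\ne1$ with $u\le u'<\lambda u+\delta$. So every common position in $[0,\min\{1,\delta/\theta\})$ is reachable, which proves the first claim of (c). From now on let $\delta>\theta$. The group can then step across $1$ and continue to $R$, so $d_\V^B=R$.

To stretch the group, we keep just one listener. Note that $\lambda>1/2$ and $1<\mu<3$. Take $q<1$ close to $1$ and put
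\[
\mu_q=\min\{q+(n-1)\delta,\ (q+\delta)/\lambda\}.
\]
Write $(q,v)$ for the state with agent $1$ at $q$ and the other regular agents at $v$. For $q$ close enough to $1$, the state $(q,2-q)$ is reachable in one step from the common position $q$, and its mean is less than $\mu_q$. In any state $(q,v)$ with $1<v<q+1$ and mean $\bar x<\mu_q$,
\[
-\delta<-\theta q\le\lambda\bar x-q<\delta,\qquad
0<v-\bar x=\frac{\bar x-q}{n-1}<\delta .
\]
By \eqref{two}, the step to $(q,v')$ is thus allowed for $v\le v'<\bar x+\delta$. The available increase of $v$ is bounded away from zero while $\bar x$ is bounded away from $\mu_q$.

We can therefore plan the following finite sequence.
\begin{enumerate}
\item Raise $v$ until $\bar x$ is just below $\mu_q$.
\item Take one more step, with $v'$ just below $\bar x+\delta$. The new mean $\bar x'$ is as close to $H(\mu)>1$ as we wish, if $q$ is close enough to $1$.
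\item Send agent $1$ just above $\lambda\bar x'-\delta$ and the others just below $\bar x'+\delta$. The spread is now as close to $\Phi$ as we wish.
\end{enumerate}
Each choice has an interval of freedom, so distances exactly $1$ can be avoided. All positions lie in $[0,\mu+2\delta]\subset[0,4)$. The sequence is a path up to and including the first state, if any, whose spread exceeds $1$.

If $\Phi\le1$, this gives $d_\V\ge\Phi$ and completes (c). If $\Phi>1$, we reach a state $(u,v)$ with $u\ge0$ and $v>u+1$. The agents at $v$ now see only each other, and the local mean of agent $1$ lies in $[0,u]$. So the path can continue by moving agent $1$ monotonically to $0$ and the others to $R$. This proves (d).
\end{proof}

\begin{proof}[Proof of Corollary \ref{univ}]
The case $\theta\ge\delta$ is covered by (a). If $\theta<\delta$, then $H(\mu)\le\mu+\delta$ gives
\[
\Phi\le2\delta+\theta\Big(\frac{1+\delta}{1-\theta}+\delta\Big)<\frac{3\delta-\delta^3}{1-\delta}.
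\]
The right side is at most $1$ exactly when $\delta\le c_*$, and then (b) applies. If $\delta>c_*$, choose a rational $\theta<\delta$ so close to $\delta$ that the middle expression exceeds $1$. As $n,b\to\infty$ with this $\theta$, $\Phi$ tends to that expression, so (d) applies.
\end{proof}

\section{HK model with heterogeneously stubborn agents}\label{S3}
Now let $k\ge2$. We call the intervals $(B_j,B_{j+1})$ \emph{gaps} and denote their lengths by $\Delta_j$. We first build bridges and then show that their length is of the best possible order.

\subsection{Robust bridges}
\begin{thm}\label{bridge}
Suppose $b_1=\dots=b_k=b$ and $7\epsilon\le\Delta_j\le\epsilon^2/(10\delta)$ for all $j$. Divide the $j$th gap into $\lceil5\Delta_j/(4\epsilon)\rceil$ equal parts, and start $b$ regular agents at each interior division point. Count the $B_j$ as division points too. Then, for every noise sequence bounded by $\delta$ and at all times, two agents are neighbors if and only if they started at equal or adjacent division points. In particular,
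\[
f(t)\ge\frac{B_k-B_1}{2\epsilon}\qquad\text{for all }t.
\]
\end{thm}

\begin{proof}
Consider a gap $(0,L)$ with $m=\lceil5L/4\rceil$ parts of length $s=L/m$. Since $L\ge7$, we have $5/7\le s\le4/5$. Put
\[
\omega(r)=\tfrac34\delta\big(r(2m-r)+1\big).
\]
Then $\omega(1)=3m\delta/2\le3/(20s)$, and hence
\begin{equation}\label{slack}
\tfrac12<s-\omega(1),\qquad s+\omega(1)<1.
\end{equation}
Group $j$ consists of the agents starting at $js$. Let $js+u_j(t)$ be its mean, so $u_0=u_m=0$. Extend $u$ to an odd, $2m$-periodic function on $\mathbb Z$. We prove by induction on $t$, for all gaps at once, the claim about neighbors together with
\begin{equation}\label{mod}
|u_{j+r}-u_j|\le\omega(r)\qquad(j\in\mathbb Z,\ r=1,3,\dots,2m-1).
\end{equation}
Both hold at $t=0$. Suppose they hold at time $t$, and let $h_j=(u_{j-1}+u_j+u_{j+1})/3$. This is odd and $2m$-periodic, with $h_0=h_m=0$. At time $t+1$ every member of group $j$ is within $\delta$ of $js+h_j$. Thus $|u_j(t+1)-h_j|\le\delta$ for all $j\in\mathbb Z$.

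For odd $r$ with $3\le r\le2m-3$, we pair terms as in the reflection coupling of random walks:
\[
3(h_{j+r}-h_j)=(u_{j+r+1}-u_{j-1})+(u_{j+r}-u_j)+(u_{j+r-1}-u_{j+1}).
\]
Its modulus is at most $\omega(r+2)+\omega(r)+\omega(r-2)=3\omega(r)-6\delta$. For $r=1$,
\[
3|h_{j+1}-h_j|=|u_{j+2}-u_{j-1}|\le\omega(3)=3\omega(1)-6\delta,
\]
and $r=2m-1$ follows by periodicity. So $|h_{j+r}-h_j|\le\omega(r)-2\delta$ in all cases, which gives \eqref{mod} at time $t+1$.

Moreover, by \eqref{slack}, each opinion in group $j+1$ then exceeds each opinion in group $j$ by an amount in $(1/2,1)$. Opinions within a group differ by at most $2\delta\le1$. This is the claim about neighbors. Finally, one agent from every second regular group of the gap gives at least $(m-1)/2\ge L/2$ factions, and we sum over gaps.
\end{proof}

For $k=2$ and $b=1$ these systems have $(n+1)\delta\le0.14\epsilon$, which is inside the noise range of \cite{SGCC}. So in that range a second stubborn agent can raise the number of lasting factions from one to $\lceil n/2\rceil$.

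\subsection{No bridge spans a long gap}
Call a gap \emph{long} if $\Delta_j\ge256\epsilon^2/\delta$. Let $Z$ be $[B_1,B_k]$ with the long gaps removed.

\begin{thm}\label{break}
Let the noise have full support. For all $n,b_1,\dots,b_k$ and every initial state,
\[
\liminf_{t\to\infty}\ \max_{i\in\V}\operatorname{dist}(x_i(t),Z)=0\qquad a.s.
\]
\end{thm}

\begin{cor}\label{count}
Let the noise have full support.\\
(i) Every system with $k\ge2$ stubborn opinions satisfies a.s.
\[
\liminf_{t\to\infty}f(t)\le1+\min\Big\{\frac{256(k-1)\epsilon}{\delta},\ \frac1\epsilon\Big\}.
\]
(ii) If $\delta\le\epsilon/70$ and $7(k-1)\epsilon\le1$, some such system and initial state satisfy
\[
f(t)\ge\min\Big\{\frac{(k-1)\epsilon}{20\delta},\ \frac1{2\epsilon}\Big\}\qquad\text{for all }t.
\]
(iii) Suppose all gaps are long and $\delta\le\epsilon b_j/(n+b_j)$ for all $j$. Then from every initial state $\V$ a.s.\ divides into random, possibly empty, sets $\V_1,\dots,\V_k$ such that $\V_j$ reaches $2\delta$-consensus, and $(n+b_j)\delta/b_j$-consensus with $B_j$, in finite time.
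\end{cor}

For $k=2$, the bridges of Theorem \ref{bridge} satisfy $\delta\le\epsilon b/(n+b)$. Hence (iii) would be false with $1/10$ in place of $256$.

The proof of Theorem \ref{break} starts from the HK energy \cite{RMF,Mar},
\[
E(x)=\sum_{\{i,j\}}\min\{(x_i-x_j)^2,1\},
\]
summed over unordered pairs of agents, stubborn ones included. We need its standard decrease in a form that does not involve $n$. For an interval $I$, let $D(I)$ be the total distance travelled inside $I$ when each regular agent moves straight from $x_i$ to $\tx_i$.

\begin{lem}\label{energy}
For any finite family of bounded intervals $I$ with disjoint interiors,
\[
E(x)-E(\tx)\ge\sum_I\frac{D(I)^2}{|I|+4}.
\]
\end{lem}

Next fix a long gap and translate it to $(0,L)$. Thus $L\ge256/\delta\ge512$. For $a,z\in[0,L]$ let
\[
G(a,z)=\frac{\min\{a,z\}\,(L-\max\{a,z\})}{L},
\]
and set $G(a,z)=0$ for $z\notin[0,L]$. Define
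\[
g_x(a)=\sum_{i\in\V}G(a,x_i),\qquad w(a)=\frac{a(L-a)}2-\frac{L^2}{32},
\]
\begin{equation}\label{M}
M(x)=\min_{L/4\le a\le3L/4}\frac{g_x(a)}{w(a)}.
\end{equation}
On this range $L^2/16\le w\le L^2/8$, so $M$ is continuous and nonnegative. The smallest minimizer in \eqref{M} is the \emph{cut point} of $x$.

Since $G$ is the Green function of the gap, the curvature of $g_x$ measures the density of agents. At the cut point the parabola $M(x)w$ touches $g_x$ from below. As in the maximum principle, this bounds the density there.

\begin{lem}\label{cut}
If $a$ is the cut point of a state $y$, then at most $2M(y)^2$ pairs of agents satisfy $y_i\le a<y_j<y_i+1$.
\end{lem}

Given $x$, define a map $S$ on opinions as follows. In each long gap $(0,L)$, with $a$ the cut point of $\tx$, put
\[
S(z)=\max\{z-\delta,0\}\quad(z\le a),\qquad S(z)=\min\{z+\delta,L\}\quad(z>a).
\]
On $Z$ let $S$ be the identity. Put $S(z)=\min\{z+\delta,B_1\}$ for $z<B_1$ and $S(z)=\max\{z-\delta,B_k\}$ for $z>B_k$. Let $x^+$ be the state with $x^+_i=S(\tx_i)$. It satisfies $|x_i^+-\tx_i|\le\delta$. Finally, with sums over the long gaps, each having its own $L$ and $M$, put
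\[
F(x)=E(x)+\sum6L\,M(x)^2,\qquad Q(x)=\frac\delta2\sum M(x)^2 .
\]

\begin{lem}\label{lyap}
For every state $x$, $\ F(x^+)+Q(x^+)\le F(x)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{break}]
Fix $\rho>0$, and let $U$ be the set of states with all opinions within $\rho$ of $Z$. It suffices to show that $U$ is accessible.

If an agent lies in a long gap, more than $\rho$ from both ends, then $g_x\ge\rho/4$ on $[L/4,3L/4]$, so $M(x)\ge2\rho/L^2$. Hence there is $\tau>0$ with $Q\ge2\tau$ at all such states. By uniform continuity, choose $0<\eta\le\min\{\rho,\delta/2\}$ such that changing each regular opinion by at most $\eta$ changes $F+Q$ by at most $\tau$. Consider the protocol
\begin{equation}\label{protocol}
|x_i(t+1)-x_i^+(t)|<\eta\qquad\text{for all }i\in\V .
\end{equation}
Given the past, it holds with probability at least $p(\eta)^n$, by \eqref{peta}.

Let $o(t)$ be the largest distance of an opinion from $[B_1,B_k]$. Averaging does not increase this distance, so \eqref{protocol} gives $o(t+1)\le\max\{\eta,o(t)-\delta/2\}$. After a bounded number of steps of the protocol, $o(t)\le\rho$ holds and persists. From then on, each step ending outside $U$ has $Q(x(t+1))\ge2\tau$, and Lemma \ref{lyap} gives
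\[
F(x(t+1))\le F(x(t))+\tau-Q(x(t+1))\le F(x(t))-\tau .
\]
Since $F$ is bounded and nonnegative, the protocol leads into $U$ within a number of steps independent of $x(0)$. So $U$ is accessible.
\end{proof}

\begin{proof}[Proof of Corollary \ref{count}]
(i) An interval of length $\Lambda$ holds at most $\Lambda+1$ factions. Applied to the whole opinion interval, this gives the second bound. If $\ell$ gaps are long, then $Z$ has $\ell+1$ components, of total length at most $256(k-1-\ell)/\delta$. By Theorem \ref{break}, for each $\rho>0$, infinitely often
\[
f(t)\le\ell+1+256(k-1-\ell)/\delta+2k\rho\le1+256(k-1)/\delta+2k\rho .
\]
Let $\rho\to0$.

(ii) Apply Theorem \ref{bridge} with all gaps of length $\min\{\epsilon^2/(10\delta),1/(k-1)\}$ in the original units.

(iii) Here $Z=\{B_1,\dots,B_k\}$. By Theorem \ref{break}, at some time every regular agent is within $\delta$ of some $B_j$, and this defines the sets $\V_j$. The invariance argument for Theorem \ref{one}(a) applies to each nonempty $\V_j$, since $|\V_j|\le n$. It keeps $\V_j$ within $1$ of $B_j$, so different sets never interact.
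\end{proof}

\section{Numerical examples}\label{S4}
These values are computed from the theorems. Take $n=10$, $B=0.5$, $\epsilon=0.1$ and uniform noise with $\delta=0.3\epsilon$. Theorem \ref{one} gives:
\begin{center}
\begin{tabular}{c|ccccc}
$b$&1&2&3&4&$\ge5$\\\hline
$\Phi/\epsilon$&0.751&0.896&1.036&1.174&--\\
the group&wanders&wanders&splits&splits&is pinned
\end{tabular}
\end{center}
Thus the group eventually stays together if there are few or many stubborn agents, but not if there are three or four.

Next take one stubborn agent at $0$, one at $1$, and $\epsilon=0.1$. By Theorem \ref{bridge}, twelve regular agents started at $1/13,\dots,12/13$ form six factions at all times, under any noise bounded by $0.001$.

\section{Conclusions}\label{S5}
For noise of full support with $\delta\le\epsilon/2$, we determined how far the consensus theorem of \cite{SGCC} for stubborn agents extends. With one stubborn opinion and $R\ge4\epsilon$, the thresholds are exact for every population. With several, and $\delta\le\epsilon/70$, the longest gap that some population can bridge forever has length of order $\epsilon^2/\delta$, as far as the opinion interval allows. We have not determined the best constant, which lies between $1/10$ and $256$, and our proofs give no useful bounds on waiting times.

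\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{gather}]
This is the protocol of \cite{SGCC}. There are $\beta,p>0$ such that $P\{\xi_1(1)\ge\beta\}\ge p$ and $P\{\xi_1(1)\le-\beta\}\ge p$. Require $\xi_i(t+1)\ge\beta$ if $\tx_i(t)\le0$, and $\xi_i(t+1)\le-\beta$ otherwise. This has conditional probability at least $p^n$, and gives
\[
\max_i|x_i(t+1)|\le\max\{\delta,\ \max_i|x_i(t)|-\beta\}.
\]
A bounded number of such steps leads into $U_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{inv}]
The function $H$ is increasing and fixes $1+(n-1)\delta$. Hence $1\le H(\mu)\le1+(n-1)\delta$, and $U_0\subset U_1$. Let $x\in U_1$ have successor $x'$. By \eqref{two}, the spread of $x'$ is at most $\theta H(\mu)+2\delta=\Phi\le1$.

Suppose $x'$ has a listener, and let $\bar x\ge0$; the other sign is symmetric. Every $x_i'$ lies in $[\lambda\bar x-\delta,\bar x+\delta]$, so $\bar x\le(1+\delta)/\lambda$. If $x$ has a listener, then $\bar x\le H(\mu)\le1+(n-1)\delta$. If it has none, then every $x'_i\ge\bar x-\delta$, so $\bar x\le1+\delta\le1+(n-1)\delta$. In both cases $\bar x\le\mu$. One coordinate of $x'$ is at most $1$ and the others are at most $\mu+\delta$. Therefore $-\delta\le\bar x'\le H(\mu)$, and $x'\in U_1$.
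\end{proof}

\begin{proof}[Proof of Lemma \ref{path}]
Let $z(0),\dots,z(T)$ be a path and $\eta_T>0$. No distance equals $1$, so $x\mapsto\tx$ is continuous at each $z(t)$. Hence for $t<T$ there is $\eta_t>0$ such that $\|x-z(t)\|_\infty<\eta_t$ implies $\|z(t+1)-\tx\|_\infty\le\delta$. From such an $x$, the next state is within $\eta_{t+1}$ of $z(t+1)$ with probability at least $p(\eta_{t+1})^n$. From $x\in U_0$ we have $\|\tx\|_\infty\le\delta$, so the next state is within $\eta_0$ of $z(0)$ with probability at least $p(\eta_0)^n$. Combine these steps with Lemma \ref{gather}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{energy}]
Put $e_i=\tx_i-x_i$ for regular agents and $e_i=0$ for stubborn ones. Write $\mathcal N_i=\mathcal N(i,x)$. The energy of a pair of non-neighbors cannot increase. Also $e_i\sum_{j\in\mathcal N_i}(x_j-x_i)=|\mathcal N_i|e_i^2$ for every agent $i$. Hence
\begin{align*}
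E(x)-E(\tx)&\ge\frac12\sum_i\sum_{j\in\mathcal N_i}\big[(x_i-x_j)^2-(x_i-x_j+e_i-e_j)^2\big]\\
&=2\sum_i|\mathcal N_i|e_i^2-\frac12\sum_i\sum_{j\in\mathcal N_i}(e_i-e_j)^2
=\frac12\sum_i\sum_{j\in\mathcal N_i}(e_i+e_j)^2 .
\end{align*}
For $l\in\mathbb Z$ let $C_l=\{i\in\V:l\le x_i<l+1\}$. Its members are mutual neighbors, and
\[
\frac12\sum_{i,j\in C_l}(e_i+e_j)^2\ge|C_l|\sum_{i\in C_l}e_i^2\ge\Big(\sum_{i\in C_l}|e_i|\Big)^2\ge\sum_ID_l(I)^2,
\]
where $D_l(I)$ is the contribution of $C_l$ to $D(I)$. Since $|e_i|\le1$, at most $|I|+4$ values of $l$ contribute to $D(I)$. By Cauchy-Schwarz, $\sum_lD_l(I)^2\ge D(I)^2/(|I|+4)$. Summing over $I$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cut}]
Write $g=g_y$ and $M=M(y)$. We first show that $g\ge Mw$ on all of $[0,L]$. On the middle half this is \eqref{M}. The function $g$ is concave and $g(0)=0$, so for $0\le u\le L/4$,
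\[
g(u)\ge\frac{4u}L\,g(L/4)\ge M\frac{uL}4=M\Big(w(u)+\frac{(u-L/4)^2}{2}\Big)\ge Mw(u).
\]
The last quarter is symmetric.

For $z\in[0,L]$, the function $u\mapsto G(u,z)+|u-z|/2$ is affine. Since $g(a)=Mw(a)$, it follows that
\begin{align*}
\sum_{i\in\V}(2-|y_i-a|)_+&=2g(a)-g(a-2)-g(a+2)\\
&\le M\big(2w(a)-w(a-2)-w(a+2)\big)=4M.
\end{align*}
Split this sum into its parts with $y_i\le a$ and with $y_i>a$. Their product is at most $4M^2$. A pair as in the lemma consists of regular agents, at distances $r,r'$ from $a$ with $r+r'<1$. It contributes $(2-r)(2-r')\ge2$ to that product. So there are at most $2M^2$ such pairs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lyap}]
Write $y=\tx$.

\emph{Step 1: averaging.} In each long gap let $a$ be the cut point of $x$, and put
\[
W=\frac{D([0,a])^2}{a+4}+\frac{D([a,L])^2}{L-a+4}.
\]
Lemma \ref{energy} gives $E(x)\ge E(y)+\sum W$. The continuous function $G(a,\cdot)$ has slope $(L-a)/L$ on $(0,a)$, slope $-a/L$ on $(a,L)$, and slope zero elsewhere. By Cauchy-Schwarz,
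\[
\big(g_y(a)-g_x(a)\big)^2\le\Big(\frac{L-a}LD([0,a])+\frac aLD([a,L])\Big)^2\le\Big(\frac{a(L-a)}L+4\Big)W .
\]
We have $w(a)\ge L^2/16$, so $a(L-a)=2w(a)+L^2/16\le3w(a)$. With $L\ge512$ this gives
\[
\frac{a(L-a)/L+4}{w(a)^2}\le\frac{48}{L^3}+\frac{1024}{L^4}\le\frac{50}{L^3}.
\]
Therefore $M(y)\le g_y(a)/w(a)\le M(x)+\sqrt{50W/L^3}$. By Cauchy-Schwarz again,
\[
M(y)^2\le\Big(\frac1{6L}+\frac{50}{L^3}\Big)\big(6LM(x)^2+W\big).
\]
The reciprocal of the first factor is $6L/(1+300/L^2)\ge6L-1800/L$. Summing over the long gaps,
\begin{equation}\tag{A.1}\label{A1}
F(x)\ge E(y)+\sum\Big(6L-\frac{1800}L\Big)M(y)^2 .
\end{equation}

\emph{Step 2: pulling apart.} Now let $a$ be the cut point of $y$. The map $S$ fixes the stubborn opinions, and it is $1$-Lipschitz apart from its jumps at the cut points. So the energy of a pair can increase only if it is one of the pairs counted in Lemma \ref{cut}. The distance of such a pair grows by at most $2\delta$, and its energy by at most $4\delta$. Hence
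\[
E(x^+)\le E(y)+\sum8\delta M(y)^2 .
\]
Each agent in the gap moves towards an endpoint at distance at most $3L/4$, either by $\delta$ or until it arrives. On each side of $a$, $G(a,\cdot)$ is proportional to the distance to that endpoint. No agent enters the gap. Thus
\begin{equation}\tag{A.2}\label{A2}
M(x^+)\le\frac{g_{x^+}(a)}{w(a)}\le\Big(1-\frac{4\delta}{3L}\Big)M(y).
\end{equation}
Since $\delta\le1/2$,
\[
8\delta+6L\Big(1-\frac{4\delta}{3L}\Big)^2=6L-8\delta+\frac{32\delta^2}{3L}\le6L-8\delta+\frac3L .
\]
Combining this with \eqref{A1} and $1/L\le\delta/256$ yields
\[
F(x)-F(x^+)\ge\sum\Big(8\delta-\frac{1803}L\Big)M(y)^2\ge\frac\delta2\sum M(y)^2\ge Q(x^+),
\]
where the last step uses \eqref{A2}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5(3), 2002.
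\bibitem{SCH} W. Su, G. Chen and Y. Hong, Noise leads to quasi-consensus of Hegselmann-Krause opinion dynamics, \emph{Automatica} 85, 2017; arXiv:1512.05058.
\bibitem{CW} B. Chazelle and C. Wang, Inertial Hegselmann-Krause systems, \emph{IEEE Trans. Automat. Control} 62, 2017; arXiv:1502.03332.
\bibitem{Heg} R. Hegselmann, Bounded confidence, radical groups, and charismatic leaders, \emph{Social Simulation Conference}, 2014.
\bibitem{KPM} M. A. S. Kolarijani, A. V. Proskurnikov and P. Mohajerin Esfahani, Macroscopic noisy bounded confidence models with distributed radical opinions, \emph{IEEE Trans. Automat. Control} 66, 1174--1189, 2021.
\bibitem{GGSP} B. D. Goddard, B. Gooding, H. Short and G. A. Pavliotis, Noisy bounded confidence models for opinion dynamics: the effect of boundary conditions on phase transitions, \emph{IMA J. Appl. Math.}, doi:10.1093/imamat/hxab044.
\bibitem{SGCC} W. Su, J. Guo, X. Chen and G. Chen, Robust fragmentation modeling of Hegselmann-Krause-type dynamics, arXiv:1712.04277, 2017.
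\bibitem{CSDH} G. Chen, W. Su, S. Ding and Y. Hong, Heterogeneous Hegselmann-Krause dynamics with environment and communication noise, arXiv:1912.10753, 2019.
\bibitem{RMF} M. Roozbehani, A. Megretski and E. Frazzoli, Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms, \emph{Proc. IEEE CDC}, 2252--2257, 2008.
\bibitem{Mar} A. Martinsson, An improved energy argument for the Hegselmann-Krause model, arXiv:1501.02183, 2015.
\end{thebibliography}

\end{document}
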